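# Nash Equilibrium Seeking with Unknown Inertia and without Velocity Measurement: The Reach of Fading-Memory Gradient Strategies and a Self-Tuning Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking for fully actuated Euler–Lagrange players whose inertia and viscous friction are unknown and have no known bounds. First, smooth strongly monotone games with Lipschitz gradients and actions of dimension at least two are considered. It is proven that some gradient-based strategy with fading memory works for all such players if and only if the game is a *sequential potential game*, that is, a hierarchy of weighted potential games. The strategy may be nonlinear, centralized and of any order, and may measure all velocities. Whenever such a strategy exists, a first-order high-pass filter also works, with arbitrary positive gains and no velocity measurement. Otherwise, every strategy in the class has a periodic orbit for some inertia and friction. For scalar double integrators, the same games are exactly those in which the filter works for all gains and all time-varying cut-off frequencies. Second, an uncoupled, velocity-free, self-tuning strategy is constructed. It converges globally, with bounded gains, in every smooth monotone game that has an equilibrium.

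## I. INTRODUCTION

Games played by force-actuated agents require stabilization and equilibrium seeking at the same time. Multi-integrator players were treated by state feedback in [2], [3], and Euler–Lagrange players with uncertain parameters in [4]. Ye, Yin and Yin [1] removed the velocity measurements for double integrators, using either an observer or a high-pass filter. Their gains are common to all players and must exceed thresholds that depend on the whole game. The recent communication-free design in [5] uses the plant model, the full local state and a small-gain condition. For a single mechanical system, velocity-free control is available with a known model [6], [7] or with known bounds on it [8].

Since multiplying a mass by a constant amounts to dividing the gains by that constant, a gain threshold is also an assumption on inertia. It is known that potential games [9] suit inertial players [10], and that complex eigenvalues destabilize Nesterov's dynamics in quadratic games [11]. Potential games have also been linked to counterclockwise dissipativity [12], and passivity has been shown necessary for a family of higher-order replicator dynamics [13]. **These results do not determine which nonlinear games can be solved when the inertia is unknown, or whether velocity sensors, higher order or central coordination would enlarge that class.**

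The contributions of this paper are as follows.

1. For smooth strongly monotone Lipschitz games with actions of dimension at least two, this question is settled for all gradient-based strategies with fading memory, a class that contains the four strategies of [1]. The solvable games are the sequential potential games, and the filter of [1] solves all of them without tuning (Theorems 1–3). The obstruction is global and can be invisible near the equilibrium.
2. The same characterization is obtained for the filter acting on the scalar double integrators of [1], when cut-off frequencies may vary in time (Theorem 4).
3. An uncoupled strategy whose memory does not fade is shown to solve every smooth monotone game that has an equilibrium (Theorem 5). It needs no velocities, plant model, global Lipschitz condition or gain condition. In contrast, no smooth uncoupled design yields a unique, exponentially stable closed-loop equilibrium for all masses and all strongly monotone quadratic games (Proposition 1).

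The necessity proof is related to converse passivity theorems [14], [15], in which the destabilizing environment may be any passive system. Here it must consist of separate mechanical bodies with no internal states.

Section II formulates the problem and Section III proves the characterization. Section IV treats monotone games, Section V gives examples, and Section VI concludes.

## II. PROBLEM FORMULATION

**Problem 1.** Player $i\in\mathcal N=\{1,\dots,N\}$ has an action $x_i\in\mathbb R^{n_i}$, a cost $f_i(x)$ and dynamics

$$\dot x_i=v_i,\qquad \frac{d}{dt}\big(M_i(x_i)v_i\big)-\tfrac12\nabla_{x_i}\big(v_i^TM_i(x_i)v_i\big)+d_iv_i=u_i. \tag{1}$$

The pair $(M_i,d_i)$ is called a *body*. Here $d_i\ge0$ is constant, and $M_i$ is smooth, symmetric, bounded and uniformly positive definite. Gravity is absent or compensated. A strategy is *robust* if, for all bodies and all initial conditions,

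$$x(t)\to x^*,\qquad v(t)\to0, \tag{2}$$

where $x^*$ is a Nash equilibrium. The problem is to determine when robust strategies exist and to construct them without using $v$.

Double integrators correspond to $M_i=I$ and $d_i=0$. Equation (1) implies

$$\tfrac{d}{dt}\tfrac12v_i^TM_iv_i=u_i^Tv_i-d_i|v_i|^2. \tag{3}$$

Write $p_i=\nabla_if_i(x)$, $\mathcal P(x)=\mathrm{col}(p_i)$ and $H(x)=D\mathcal P(x)$.

**Assumption 1.** Each $f_i$ is smooth ($C^\infty$).

**Assumption 2.** For some $m>0$, $(x-x')^T(\mathcal P(x)-\mathcal P(x'))\ge m|x-x'|^2$ for all $x,x'$.

**Assumption 3.** $\sup_x\|H(x)\|<\infty$.

Apart from the order of smoothness, these are the assumptions of [1]. They give a unique Nash equilibrium $x^*$, and $\mathcal P(x^*)=0$. For $L\subseteq\mathcal N$, let $X_L=\{x:x_i=x_i^*\text{ for all }i\in L\}$.

**Definition 1.** A vector field $\Phi=\mathrm{col}(\Phi_i)$ is *sequentially conservative at $x^*$* if there are an ordered partition $S_1,\dots,S_q$ of $\mathcal N$, constants $w_i>0$ and functions $\phi_l$ such that

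$$w_i\Phi_i(x)=-\nabla_i\phi_l(x_{S_l})\qquad\text{for } i\in S_l,\ x\in X_{S_1\cup\dots\cup S_{l-1}}. \tag{4}$$

The game is a *sequential potential game* if $-\mathcal P$ has this property.

Thus, once the earlier groups are at equilibrium, the next group plays a weighted potential game that the later groups do not influence. The nested potential games of [16] are a related notion.

The strategies to be characterized have the form

$$\dot\xi=g(\xi,x,v),\qquad u=h(\xi,x,v), \tag{5}$$

where $g,h$ are smooth and $\xi$ has any finite dimension. They may depend on the game in any way, but not on the bodies.

**Definition 2.** Strategy (5) has *fading memory* if

- $\xi(t)$ exists for all $t\ge0$ under every continuous input $(x,v)$;
- for each fixed $x$, the system $\dot\xi=g(\xi,x,0)$ has a globally asymptotically stable equilibrium $\pi(x)$ with Hurwitz Jacobian.

Its *rest force* is $\Phi(x)=h(\pi(x),x,0)$, which is smooth by the implicit function theorem. The strategy is *gradient-based* if $\Phi_i=-\kappa_i\nabla_if_i$ for some constants $\kappa_i>0$.

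**Remark 1.** A gradient-based strategy pushes each player down its own gradient when everyone is held still. All four strategies in [1] are gradient-based and have fading memory. In their notation, $\kappa_i=k_1$ for the filter-based strategies and $\kappa_i=k_1k_3/(k_3+k_1k_2)$ for the observer-based ones. A scheme that computes $x^*$ from exchanged virtual variables and then regulates to it is not gradient-based. Such a scheme does not respond to the opponents' actual actions.

## III. MAIN RESULTS

### A. A filter-based strategy that needs no tuning

Consider

$$u_i=-\alpha_ip_i-\beta_iy_i,\qquad y_i=x_i-\hat x_i,\qquad \dot{\hat x}_i=\lambda_i(t)y_i. \tag{6}$$

The gains are *admissible* if $\alpha_i,\beta_i>0$ and each $\lambda_i$ is piecewise continuous with values in a compact subset of $(0,\infty)$. After rescaling the filter state, the strategy of [1] is the case $(\alpha_i,\beta_i,\lambda_i)=(k_1,k_1k_2,k_2)$.

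The analysis uses the energy argument of [6], made strict by the following lemma. Below, $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** Let the vectors $a,\nu,y,\mu$ and the scalar $E$ be locally absolutely continuous on an interval, and put $z=(a,\nu,y)$. Suppose that, for some functions $\omega>0$, $\delta\ge0$ and $G$,

$$c|z|^2\le E\le C|z|^2,\quad \nu^T\mu\ge c|\nu|^2,\quad |\mu|\le C|\nu|,\quad a^TG\ge c|a|^2,\quad |G|\le C|a|,$$

$$\dot E\le-c\omega|y|^2+C|z|\delta,\qquad |\dot a-\omega\nu|\le C\delta,$$

$$|\dot y-\omega\nu|\le C\omega|y|,\qquad |\dot\mu+\omega G|\le C\omega(|\nu|+|y|)+C\delta.$$

Then there are a function $V$ and constants $c',C'>0$ such that

$$c'|z|^2\le V\le C'|z|^2,\qquad \dot V\le-c'\omega V+C'\sqrt V\,\delta. \tag{7}$$

*Proof.* The hypotheses give

$$\tfrac{d}{dt}(-y^T\mu)\le\omega\big(-c|\nu|^2+C|y||z|\big)+C|z|\delta,$$

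$$\tfrac{d}{dt}(a^T\mu)\le\omega\big(-\tfrac c2|a|^2+C|\nu|^2+C|y|^2\big)+C|z|\delta.$$

Set $V=E-\eta^2y^T\mu+\eta^3a^T\mu$. Young's inequality bounds the term $C\eta^2|y||z|$ by $\frac c2|y|^2+C\eta^4|z|^2$. Hence

$$\dot V\le-\omega\Big[(\tfrac c2-C\eta^3)|y|^2+(c\eta^2-C\eta^3)|\nu|^2+\tfrac c2\eta^3|a|^2-C\eta^4|z|^2\Big]+C|z|\delta.$$

A sufficiently small $\eta>0$ gives (7). ∎

**Theorem 1.** Let Assumptions 1–3 hold in a sequential potential game, with any $n_i\ge1$. Then (6) is robust for all admissible gains, and each solution converges exponentially.

*Proof.* By (3) and Assumption 3, the function $E_0=|x|^2+\sum_i(v_i^TM_iv_i+\beta_i|y_i|^2)$ satisfies $\dot E_0\le C(1+E_0)$, with $C$ independent of the $\lambda_i$. Solutions therefore exist for all time.

Fix a solution and argue by induction on the groups. Let $S=S_l$, $\phi=\phi_l$ and $L=S_1\cup\dots\cup S_{l-1}$. Suppose that $\delta=|x_L-x_L^*|$ decays exponentially, where $\delta=0$ if $l=1$. By (4) and Assumption 3,

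$$|w_ip_i-\nabla_i\phi(x_S)|\le C\delta,\qquad i\in S.$$

Let $\Lambda=\mathrm{diag}(w_iI)_{i\in S}$. On $X_L$ we have $\nabla^2\phi=\Lambda H_{SS}$. The symmetric matrix $\Lambda^{-1/2}\nabla^2\phi\,\Lambda^{-1/2}$ is therefore similar to $H_{SS}$, whose eigenvalues have real part at least $m$. Thus $m\Lambda\preceq\nabla^2\phi\preceq CI$. Also $\nabla\phi(x_S^*)=0$. Define

$$E=\phi(x_S)-\phi(x_S^*)+\sum_{i\in S}\frac{w_i}{2\alpha_i}\big(v_i^TM_iv_i+\beta_i|y_i|^2\big).$$

Equation (3) and $\dot y_i=v_i-\lambda_iy_i$ give $\dot E\le-c|y_S|^2+C|v_S|\delta$. Since $\delta$ is integrable, $\sqrt E$ is bounded. The term $\nabla_{x_i}(v_i^TM_iv_i)$ is then at most $C|v_i|$ in norm, for $i\in S$.

Lemma 1 now applies with $\omega=1$, $a=x_S-x_S^*$, $\nu=v_S$, $y=y_S$, $\mu_i=w_iM_iv_i/\alpha_i$ and $G=\nabla\phi$. It gives $\dot V\le-\frac{c'}2V+C\delta^2$, so $(x_S-x_S^*,v_S,y_S)$ decays exponentially. ∎

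### B. A converse for all strategies with fading memory

Call a smooth closed curve *generic* if its velocity never vanishes and it has finitely many self-intersections, each a double point with linearly independent tangents. For $n\ge2$, generic curves are $C^1$-dense among closed $C^1$ curves in $\mathbb R^n$. This is the density of immersions with normal crossings [17, Chs. II–III].

The next lemma shows that any periodic force that does positive work along such a curve drives some body exactly along it.

**Lemma 2.** Let $\gamma$ be a generic $T$-periodic curve in $\mathbb R^n$, $n\ge2$. Let $\sigma$ be smooth and $T$-periodic with $\int_0^T\sigma^T\dot\gamma\,dt>0$. Then there is a body for which $\gamma$ solves (1) with input $\sigma$.

*Proof.* Choose $d>0$ so that $F=\sigma-d\dot\gamma$ satisfies $\int_0^TF^T\dot\gamma\,dt=0$. Choose a positive periodic function $K$ with $\dot K=F^T\dot\gamma$. We need an inertia $M$ for which

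$$\mathcal E_M:=\tfrac{d}{dt}\big(M(\gamma)\dot\gamma\big)-\tfrac12\nabla_x\big(\dot\gamma^TM(x)\dot\gamma\big)\big|_{x=\gamma}=F.$$

Both sides transform as covectors under changes of coordinates.

At a double point $\gamma(t_1)=\gamma(t_2)$, the map $(q_1,q_2)\mapsto\gamma(t_1+q_1)+\gamma(t_2+q_2)-\gamma(t_1)$ extends to a local chart. In this chart, branch $k$ is the $k$th axis, traversed at unit speed. Let $F_j$ be the components of $F$ in the chart. Take the local inertia $\mathrm{diag}(a_1,a_2,1,\dots,1)$, where

$$a_k(q)=2K(t_k+q_k)-2\sum_{j\ne k}F_j(t_k+q_k)\,q_j,\qquad k=1,2.$$

It is positive definite near $q=0$. On branch $k$, the kinetic energy is $K$, the $k$th component of $\mathcal E_M$ is $\dot K=F_k$, and each other component is $F_j$.

Near every other point of the curve, take a smooth positive multiple of $I$ that gives kinetic energy $K$. Away from the curve, take $I$. Patch these choices by a partition of unity that leaves the first choice unchanged near each double point. The result $M_0$ equals $I$ outside a compact set and satisfies $\frac12\dot\gamma^TM_0\dot\gamma=K$.

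The residual $\rho=\mathcal E_{M_0}-F$ vanishes near the crossing times. It is orthogonal to $\dot\gamma$, because $\mathcal E_{M_0}^T\dot\gamma=\dot K$. Hence there is a smooth compactly supported function $\psi$ with

$$\psi(\gamma(t))=0,\qquad \nabla\psi(\gamma(t))=\rho(t)/K(t).$$

Indeed, $\psi$ can be taken to be zero near the double points and linear in the normal coordinates elsewhere along the curve, and patching preserves both conditions. For $M=e^\psi M_0$ we obtain $\mathcal E_M=\mathcal E_{M_0}-K\nabla\psi=F$. ∎

**Theorem 2.** Let all $n_i\ge2$. Let (5) have fading memory, and let its rest force vanish at a point $x^*$. If the rest force is not sequentially conservative at $x^*$, then for some bodies the closed loop (1), (5) has a periodic solution with nonconstant $x$.

*Proof.* Suppose that no choice of bodies gives such a solution. We construct the groups in (4).

A *motion* is a $C^1$ curve $\gamma$ with $\gamma(0)=x^*$ and $\dot\gamma(0)=0$. Its *response* is the output $u$ of (5) under the input $(\gamma,\dot\gamma)$, starting from $\xi^*=\pi(x^*)$. A *loop* is a motion on a finite interval that also ends at rest at $x^*$. Its work on player $i$ is

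$$W_i(\gamma)=\int u_i^T\dot\gamma_i\,dt.$$

Call $L\subseteq\mathcal N$ *quiet* if $u_i\equiv0$ for all $i\in L$ along every motion in $X_L$. The empty set is quiet. Fix a quiet set $L\ne\mathcal N$, and put $R=\mathcal N\setminus L$ and $W=(W_i)_{i\in R}$.

*Step 1: no loop in $X_L$ has $W_i>0$ for all $i\in R$.* Suppose that $\gamma$ does. Choose a closed ball $B$ around $\xi^*$ such that these works remain positive for all $\xi(0)\in B$.

By fading memory, the flow of $\dot\xi=g(\xi,x^*,0)$ tends to $\xi^*$ and its derivative with respect to the initial state tends to zero, both uniformly on compact sets. Append to $\gamma$ a long rest at $x^*$, and call the total duration $T$. Then the map $\xi(0)\mapsto\xi(T)$ sends $B$ into its interior and has derivative of norm below $1/2$ on $B$. These two properties, and the positivity of the works, persist for all curves sufficiently $C^1$-close to $\gamma$.

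Choose a smooth $T$-periodic curve $\tilde\gamma$ in $X_L$, close to $\gamma$, whose components $\tilde\gamma_i$, $i\in R$, are generic. Its period map is a contraction of $B$. The fixed point gives a smooth periodic controller trajectory, whose output $\tilde u$ does positive work on each $i\in R$.

We claim that $\tilde u_i=0$ for $i\in L$. Fix a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $T$. Consider the motion equal to $\gamma+\chi(\tilde\gamma-\gamma)$ on $[0,T]$ and to $\tilde\gamma$ afterwards. For $\tilde\gamma$ close enough to $\gamma$, it has $\xi(T)\in B$, so its response approaches $\tilde u$. The claim follows because $L$ is quiet.

Now apply Lemma 2 to $(\tilde\gamma_i,\tilde u_i)$ for $i\in R$, and give the players in $L$ arbitrary bodies. This produces a periodic closed-loop solution with nonconstant $x$, a contradiction.

*Step 2: construction of the weights.* We use the concatenation argument of the lossless S-procedure [18]. Join two loops $\gamma,\gamma'$ in $X_L$ by a rest of increasing length. The work vector tends to $W(\gamma)+W(\gamma')$. Thus the closure of the set of work vectors is closed under addition.

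If a nonnegative combination of work vectors had all entries positive, so would a rational combination, and hence an integer one. Some loop would then contradict Step 1. The convex cone generated by the work vectors therefore misses the open positive orthant. By separation, there is a nonzero $w\ge0$ with

$$w^TW(\gamma)\le0\qquad\text{for every loop }\gamma\text{ in }X_L. \tag{8}$$

Let $S=\{i\in R:w_i>0\}$.

*Step 3: construction of the potential.* Traverse a smooth loop in $X_L$ slowly, as $\gamma(\epsilon t)$. In the time $\tau=\epsilon t$,

$$\epsilon\,d\xi/d\tau=g\big(\xi,\gamma(\tau),\epsilon\gamma'(\tau)\big),\qquad \xi(0)=\pi(\gamma(0)).$$

The frozen equilibria have Hurwitz Jacobians. By Tikhonov's theorem [19, Ch. 11], $\xi\to\pi(\gamma(\tau))$ uniformly as $\epsilon\to0$. Hence (8) yields

$$\oint_\gamma\sum_{i\in S}w_i\Phi_i^Tdx_i\le0.$$

Reversing $\gamma$ gives equality. The integrand is therefore an exact form $-d\phi$ on $X_L$. It contains no $dx_j$ with $j\notin S$, so $\phi$ depends only on $x_S$. This is (4) for the group $S$.

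*Step 4: $L\cup S$ is quiet.* Any finite initial piece of a motion in $X_{L\cup S}$ extends to a loop in $X_{L\cup S}$, say on $[0,T]$. Let $u$ be the response to this loop. Fix $i\in S$ and add $\epsilon\eta$ to component $i$, where $\eta$ is smooth and compactly supported in $(0,T)$. Let $u^\epsilon$ be the new response.

No other player in $S$ moves, so (8) reads

$$\epsilon\,w_i\int_0^T(u_i^\epsilon)^T\dot\eta\,dt\le0.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ from both sides gives $\int_0^Tu_i^T\dot\eta\,dt=0$. Since $\eta$ is arbitrary, $u_i$ is constant. Its initial value is $\Phi_i(x^*)=0$.

Starting with $L=\emptyset$ and repeating Steps 1–4 exhausts $\mathcal N$. Hence $\Phi$ is sequentially conservative at $x^*$. ∎

**Theorem 3.** Let Assumptions 1–3 hold and let all $n_i\ge2$. The following are equivalent.

(a) Some gradient-based strategy with fading memory is robust.

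(b) The velocity-free strategy (6) is robust for all admissible gains.

(c) The game is a sequential potential game.

If (c) fails, every gradient-based strategy with fading memory has a periodic solution with nonconstant $x$ for some bodies.

*Proof.* Theorem 1 gives (c)⇒(b). With constant $\lambda_i$, strategy (6) is gradient-based and has fading memory, so (b)⇒(a). If (c) fails, then $\mathrm{col}(-\kappa_i\nabla_if_i)$ vanishes at $x^*$ and is not sequentially conservative there, because the $\kappa_i$ can be absorbed into the weights. Theorem 2 gives the periodic solution, so (a) fails. ∎

**Remark 2.** The filter was introduced in [1] to lower the order of the observer-based design. Theorem 3 shows that, within the stated class, no strategy of any order solves more games robustly, even with all velocities measured.

### C. Scalar double integrators

Lemma 2 uses configuration-dependent inertia in dimension at least two. For the model of [1], varying the cut-off frequencies has the same effect.

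**Theorem 4.** Let Assumptions 1–3 hold, with $n_i=1$ and $\ddot x_i=u_i$. Then (6) achieves (2) for all admissible gains and all initial conditions if and only if the game is a sequential potential game.

*Proof.* Sufficiency follows from Theorem 1. Suppose that the game is not a sequential potential game.

*Step 1: a cycle with positive works.* Let $L\neq\mathcal N$ be such that $p_i=0$ on $X_L$ for $i\in L$, starting with $L=\emptyset$. Put $R=\mathcal N\setminus L$. For closed axis-parallel polygons in $X_L$ based at $x^*$, the vectors $W=(-\oint p_i\,dx_i)_{i\in R}$ form an additive group.

If none has all entries positive, the separation argument above gives a nonzero $w\ge0$ that annihilates the group. The form $\sum_{i\in R}w_ip_i\,dx_i$ then has zero integral around every axis-parallel rectangle, so it is exact on $X_L$. This gives (4) for $S=\{i:w_i>0\}$. Moreover, $p_i=0$ on $X_{L\cup S}$ for $i\in S$, since $p_i$ depends only on $x_S$ there. Replace $L$ by $L\cup S$ and repeat.

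This process cannot exhaust $\mathcal N$. It therefore stops at a set $L$ and a polygon $\Gamma$ with $W_i>0$ for all $i\in R$. Start the players in $L$ at $x_i=x_i^*$, $v_i=y_i=0$. They remain there.

*Step 2: an idealized lap.* Take $\alpha_i=1$ and $\beta_i=\beta$, and let $E_i=\frac12(v_i^2+\beta y_i^2)$. Temporarily allow two limiting modes:

- *hold* ($\lambda_i=0$), in which $\hat x_i$ is constant;
- *release* ($\lambda_i=\infty$), in which $y_i$ is set to zero and kept there.

In both modes $\dot E_i=-p_iv_i$, except that $\frac12\beta y_i^2$ is lost at the start of a release.

Let $\ell$ be the length of $\Gamma$. Let $P$ bound all $|p_i|$ within distance one of $\Gamma$, and put $\bar E=P\ell+3$. For small $\delta>0$, define the compact set of states

$$Q=\{|\hat x_i-x_i^*|\le\delta,\ |E_i-\bar E|\le\delta\ \text{ for all } i\in R\}.$$

Start in $Q$ with all players holding, and treat the edges of $\Gamma$ in order. For an edge in direction $i$, wait until $y_i=0$ with $v_i$ pointing along the edge. Release player $i$ until $x_i$ reaches the corresponding coordinate of the end vertex, and then hold again.

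As long as $1\le E_i\le2\bar E$ for all $i\in R$, the following estimates hold, with constants independent of small $\delta$ and large $\beta$.

- We have $v_i=O(1)$ and $y_i=O(\beta^{-1/2})$, and $x$ stays within $O(\delta+\beta^{-1/2})$ of $\Gamma$.
- During a hold, $(\sqrt\beta y_i,v_i)$ rotates with angular speed at least $\sqrt\beta-P$. During a release, $|v_i|\ge\sqrt2$. Hence the lap takes time $O(1)$.
- During a hold, $\int p_iv_i\,dt=[p_iy_i]-\int\dot p_iy_i\,dt=O(\beta^{-1/2})$.
- During a release, $\int p_iv_i\,dt$ differs from the corresponding integral along the edge by $O(\delta+\beta^{-1/2})$.

Consequently $|E_i-\bar E|\le P\ell+O(\delta+\beta^{-1/2})$. For small $\delta$ and large $\beta$, the assumed bounds on $E_i$ are therefore never reached. Every $i\in R$ moves during the lap, so at its end $\hat x_i=x_i^*$ and $E_i>\bar E+W_i/2$.

Next, for each $i\in R$ in turn, wait until $\frac12v_i^2=\bar E$, which occurs within one rotation, and release for an instant. After these operations, $|E_i-\bar E|$ and $|\hat x_i-x_i^*|$ are $O(\beta^{-1/2})$. Fix $\delta$ small and then $\beta$ large. Every state of $Q$ is then steered into the interior of $Q$ by a finite schedule.

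*Step 3: admissible cut-off frequencies.* In a given schedule, replace $\lambda_i=0$ by $\epsilon$ and $\lambda_i=\infty$ by $\epsilon^{-2}$, and give each instantaneous release the duration $\epsilon$. The states are bounded uniformly in $\epsilon$, by the estimate on $E_0$ in Theorem 1. During a release starting at $t_0$,

$$|y_i(t)|\le|y_i(t_0)|e^{-(t-t_0)/\epsilon^2}+\epsilon^2\sup|v_i|.$$

By Gronwall's inequality, the final state tends to the idealized one as $\epsilon\to0$.

Thus each point of $Q$ has an admissible schedule that steers it, and hence a neighborhood of it, into the interior of $Q$. Finitely many schedules cover $Q$. Concatenating them gives admissible $\lambda_i$ and a solution that returns to $Q$ at arbitrarily large times. But (2) would imply $y_i\to0$ and hence $E_i\to0$. So (2) fails. ∎

## IV. EXTENSIONS TO MONOTONE GAMES

### A. An obstruction for uncoupled strategies

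One might hope that integrators or unstable internal dynamics would remove the restriction to sequential potential games. For uncoupled designs in the sense of [20], they do not suffice to make every strongly monotone game exponentially stable. Take $N=2$, $n_i=1$, constant masses $M_i>0$, $d_i=0$, and the costs

$$f_1=\tfrac12|x_1+x_2|^2,\qquad f_2=\tfrac12|x_2-x_1|^2, \tag{9}$$

together with $f_1^a=\frac12|x_1-a|^2$ and $f_2^b=\frac12|x_2-b|^2$ for $a,b\in\mathbb R$. Every pairing of these costs is strongly monotone. An *uncoupled rule* assigns to each cost of player $i$ a smooth finite-dimensional controller $\dot\xi_i=g_i(\xi_i,x,v)$, $u_i=h_i(\xi_i,x,v)$.

**Proposition 1.** No uncoupled rule ensures, for all these games and all masses, that the closed loop has a unique equilibrium, located at the Nash equilibrium and locally exponentially stable.

*Proof.* Suppose that one does. Call $(\xi_i,x)$ a rest point of a controller if $g_i=h_i=0$ at $(\xi_i,x,0)$. Let $Z_i$ be the set of rest points of the controller for $f_i$.

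The games $(f_1^a,f_2^b)$ show that the controller for $f_2^b$ has a rest point over every $(a,b)$. A point of $Z_1$ over $(a,b)$ therefore gives a closed-loop equilibrium in the game $(f_1,f_2^b)$. Hence $Z_1\subseteq\{x_1=-x_2\}$. Similarly, $Z_2\subseteq\{x_1=x_2\}$.

Linearize at the equilibrium of $(f_1,f_2)$, which does not depend on the masses. Write the controllers as $a_i(s)u_i=-b_{i1}(s)x_1-b_{i2}(s)x_2$, where $a_i(s)=\det(sI-\partial g_i/\partial\xi_i)$. The polynomial

$$\Delta(s)=(M_1s^2a_1+b_{11})(M_2s^2a_2+b_{22})-b_{12}b_{21}$$

is Hurwitz for all masses.

Since the closed-loop Jacobian is nonsingular, each $Z_i$ is locally a curve whose tangent has a nonzero $x$-component. The tangent is a constant solution of the linearized controller with zero output, so $(b_{i1}(0),b_{i2}(0))$ annihilates that component. Therefore

$$b_{11}(0)=b_{12}(0)=:b_1,\qquad b_{22}(0)=-b_{21}(0)=:b_2,\qquad \Delta(0)=2b_1b_2\ne0.$$

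Let $c_is^{q_i}$, with $q_i\ge2$, be the lowest-order term of $s^2a_i(s)/b_i$. Set $M_i=\theta_i\epsilon^{-q_i}/|c_i|$ with $\theta_i>0$. As $\epsilon\to0$,

$$\Delta(\epsilon s)/(b_1b_2)\to(1\pm\theta_1s^{q_1})(1\pm\theta_2s^{q_2})+1,$$

where the signs are those of $c_1$ and $c_2$. By Hurwitz's theorem, the limit has no zero with positive real part. Letting $\theta_2\to0$ forces $q_1=2$ and $c_1>0$, and likewise $q_2=2$ and $c_2>0$. But $(1+s^2)^2+1$ has a zero with positive real part, a contradiction. ∎

### B. A self-tuning filter-based strategy

The following strategy avoids both obstructions by retaining a gain that depends on the whole past. Player $i$ measures only $x_i$ and the current value $p_i$ of its own gradient. It keeps the states $r_i,\bar r_i,\hat x_i,\omega_i$ and sets

$$e_i=x_i-r_i,\qquad \zeta_i=r_i-\bar r_i,\qquad y_i=x_i-\hat x_i,\qquad \delta_i=|e_i|+|p_i|+|\zeta_i|,$$

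$$\begin{aligned}
u_i&=-\omega_i^2(e_i+y_i), & \dot{\hat x}_i&=\omega_iy_i,\\
\dot r_i&=-p_i-\zeta_i, & \dot{\bar r}_i&=\zeta_i,\\
\dot\omega_i&=\omega_i^2|e_i|\delta_i, & \omega_i(0)&>0.
\end{aligned} \tag{10}$$

The pair $(r_i,\bar r_i)$ is the heavy-anchor scheme of [21]. The gain law draws on adaptive high-gain feedback [22] and on the energy accounting of [23]. The quantity $1/\omega_i$ is a finite budget from which the player pays for its tracking error.

**Theorem 5.** Let Assumption 1 hold, let $\mathcal P$ be monotone (Assumption 2 with $m=0$), and suppose that a Nash equilibrium exists. For any $n_i\ge1$, all bodies and all initial conditions with $\omega_i(0)>0$, the solution of (1), (10) exists for all time. All states and inputs are bounded, $x(t)$ converges to a Nash equilibrium, and $v(t)\to0$.

*Proof.* Monotonicity makes $f_i$ convex in $x_i$, so the Nash equilibria are the zeros of $\mathcal P$. The closed loop is locally Lipschitz. Let $[0,T)$ be the maximal interval of a solution. All bounds and the space $\mathcal L^2$ refer to this interval.

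*Step 1: the reference is bounded.* Since $\frac{d}{dt}(1/\omega_i)=-|e_i|\delta_i$,

$$\int_0^T|e_i|\delta_i\,dt\le1/\omega_i(0). \tag{11}$$

In particular, $e\in\mathcal L^2$. For any Nash equilibrium $x^\circ$, let $U=\frac12|r-x^\circ|^2+\frac12|\bar r-x^\circ|^2$. With $p=\mathcal P(x)$,

$$\dot U=-(x-x^\circ)^Tp+e^Tp-|\zeta|^2\le\sum_i|e_i|\delta_i-|\zeta|^2.$$

By (11), $r$ and $\bar r$ are bounded, $\zeta\in\mathcal L^2$, and $U$ has a limit.

*Step 2: the scaled energy is bounded.* Put $\nu_i=v_i/\omega_i$ and $E_i=\frac12(\nu_i^TM_i\nu_i+|e_i|^2+|y_i|^2)$. By (3) and $\dot\omega_i\ge0$,

$$\dot E_i\le-\omega_i|y_i|^2+e_i^T(p_i+\zeta_i)\le-\omega_i|y_i|^2+|e_i|\delta_i. \tag{12}$$

By (11), $e,y,\nu$ are bounded. Hence so are $x$, $p$ and every $\delta_i$.

*Step 3: the gradients are square integrable.* We have $x-\bar r=e+\zeta\in\mathcal L^2$, and $\mathcal P$ is Lipschitz on bounded sets. Thus $\tilde p=p-\mathcal P(\bar r)\in\mathcal L^2$. Since $\dot\zeta=-p-2\zeta$,

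$$\tfrac{d}{dt}\big(\zeta^T\mathcal P(\bar r)\big)=-|\mathcal P(\bar r)|^2-(\tilde p+2\zeta)^T\mathcal P(\bar r)+\zeta^TH(\bar r)\zeta.$$

The differentiated quantity is bounded. Integration and Young's inequality give $\mathcal P(\bar r)\in\mathcal L^2$. Therefore $\delta_i\in\mathcal L^2$.

*Step 4: the gains are bounded.* Fix a player and omit its index. For $\mu=M\nu$,

$$\dot e=\omega\nu+p+\zeta,\qquad \dot y=\omega(\nu-y),$$

$$\dot\mu+\omega e=\omega\Big(\tfrac12\nabla_x(\nu^TM\nu)-\tfrac d\omega\nu-y-|e|\delta\,\mu\Big).$$

By Step 2 and $\omega\ge\omega(0)$, the last right-hand side has norm at most $C\omega(|\nu|+|y|)$. Together with (12), this verifies Lemma 1 with $a=G=e$. Let $V$ satisfy (7). The gain law gives

$$\tfrac{d}{dt}\log\omega\le C\,\omega\sqrt V\,\delta. \tag{13}$$

Suppose that $T<\infty$. Dividing (7) by $\sqrt{V+\epsilon}$, integrating and letting $\epsilon\to0$ gives $\int_0^T\omega\sqrt V\,dt<\infty$. As $\delta$ is bounded, (13) bounds $\omega$. This holds for every player, so all states are bounded, contradicting maximality. Hence $T=\infty$.

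Next, (7) implies $\dot V\le-\frac{c'}2\omega(0)V+C\delta^2$, so $V\to0$. Thus $|e|\delta\to0$, and for large $t$,

$$\tfrac{d}{dt}(\omega V)\le-(c'-|e|\delta)\,\omega^2V+C'\omega\sqrt V\,\delta\le-\tfrac{c'}2\omega^2V+C\delta^2.$$

Therefore $\omega\sqrt V\in\mathcal L^2$. By (13) and the Cauchy–Schwarz inequality, $\omega$ is bounded. All states and inputs are then bounded, $e\to0$, and $v=\omega\nu\to0$.

*Step 5: convergence.* Barbalat's lemma gives $\zeta\to0$ and $\mathcal P(\bar r)\to0$. Any cluster point of $\bar r$ is therefore a Nash equilibrium. Choose it as $x^\circ$ in Step 1. Then $U$ tends to zero along a sequence and has a limit, so $U\to0$. Hence $x=r+e\to x^\circ$. ∎

**Remark 3.** The bound (11) holds whatever the other players do. This is why no small-gain condition, time-scale separation or coordination of gains is needed.

## V. EXAMPLES

### A. The sensor game of [1]

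In this five-player game, players 1 and 3 share the term $|x_1-x_3|^2$. Player 2 reacts to player 3, player 4 to player 2, and player 5 to player 4. The game is not a weighted potential game, but it is a sequential one with groups $\{1,3\},\{2\},\{4\},\{5\}$. By Theorem 1, the filter needs no gain condition here and works for all bodies.

Now add $\epsilon|x_1-x_5|^2$ to $f_1$, with $\epsilon>0$ small. The dependence graph becomes strongly connected, so the first group would have to contain every player. This is impossible, because player 2 reacts to player 3 but not conversely. By Theorem 3, no gradient-based strategy with fading memory is robust. Strategy (10) still is.

### B. An obstruction invisible at the equilibrium

For $x_1,x_2\in\mathbb R^2$, take

$$f_1=\tfrac12|x_1|^2+\tfrac14x_1^Tx_2,\qquad f_2=\tfrac12|x_2|^2+\tfrac14x_1^Tx_2+\epsilon b(x),$$

where $b\not\equiv0$ is smooth with compact support away from the origin. For small $\epsilon\neq0$, Assumptions 1–3 hold, and the game is an exact potential game near $x^*=0$.

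Near the origin, (4) forces a single group with equal weights. It would then require $\nabla_1\nabla_2b\equiv0$, which is impossible for such a $b$. The periodic solutions of Theorem 3 therefore exist, although no local analysis at $x^*$ can detect them.

### C. An explicit periodic orbit

Take the game (9) with $x_i\in\mathbb R^2\cong\mathbb C$, and use the filter of [1] with any $k_1>0$ and $k_2\ge2$. Choose $\Omega>0$ so that $Y=jk_2\Omega/(k_2+j\Omega)$ has imaginary part one. Along $x_1=e^{j\Omega t}$, $x_2=-jx_1$, we have $p_i=(1-j)x_i$. The periodic filter response therefore gives $u_i=-k_1(1+\operatorname{Re}Y)x_i$.

This motion solves (1) with $d_i=0$ and $M_i=\varrho(|x_i|)I$, provided that

$$\varrho(1)=1,\qquad \varrho'(1)=2k_1(1+\operatorname{Re}Y)/\Omega^2-2.$$

The function $\varrho$ can be chosen uniformly as close to $1$ as desired, although its derivative is not small. In this game, even a tight bound on the inertia alone does not make the filter globally convergent.

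## VI. CONCLUSIONS

For smooth strongly monotone Lipschitz games with actions of dimension at least two, gradient-based strategies with fading memory can cope with unknown inertia and friction exactly in sequential potential games. In those games an untuned first-order filter suffices, and velocity measurements add nothing to solvability. A self-tuning filter reaches a Nash equilibrium in every smooth monotone game that has one. The characterization for scalar actions under arbitrary time-invariant strategies is not settled here. Neither is the effect of persistent measurement noise on the gains in (10).
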